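# Exact Minimax Regret for Online Prediction over Base Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online prediction of the vertices of a submodular base polyhedron. We give an algorithm that sorts gamma random variables and makes one greedy pass per trial. Suppose that some vertex uses only components of cumulative loss at most $K$. Then the algorithm is exactly minimax optimal for every matroid and every integer $K$. For every submodular function, the minimax regret is asymptotic to $\sqrt K$ times the Gaussian width of the polyhedron, and this property characterizes base polyhedra. In terms of the loss of the best vertex, we determine the minimax regret up to an absolute constant for every matroid. For large losses, we determine it up to a factor $O(\sqrt{\ln n})$ for every submodular function.

## 1 Introduction

Many combinatorial concepts, such as $k$-sets, spanning trees and permutations, form the vertex set $\mathcal C$ of the base polyhedron $B(f)\subseteq\mathbb R^n$ of a submodular function $f$. They give rise to the following game. In trial $t=1,\dots,T$, the player chooses $c_t\in\mathcal C$, observes $\ell_t\in[0,1]^n$, and pays $c_t\cdot\ell_t$. Put $y=\sum_t\ell_t$ and $L^*=\min_{c\in\mathcal C}c\cdot y$. The (expected) regret is $\mathbf E\sum_t c_t\cdot\ell_t-L^*$.

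Suehiro, Hatano, Kijima, Takimoto and Nagano [17] treat all these games by projection and decomposition. A trial takes $O(n^6+n^5EO)$ time, where $EO$ is the cost of evaluating $f$. Their Theorem 1 gives the regret bounds

$$O(D_{euc}\sqrt{nT})\qquad\text{and}\qquad O(\sqrt{L^*D_{ure}}+D_{ure}).$$

Here $D_{euc}$ is the diameter of $B(f)$, and $D_{ure}$ is a relative entropy radius, which they bound by $f([n])\ln n$. They ask for a tight lower bound.

In this paper, we study the minimax regret of each individual $f$. We translate $B(f)$ so that every coordinate has minimum $0$. This preserves the regret, and it does not increase $L^*$ if the concepts were nonnegative. For an integer $K\ge0$, a loss sequence has *budget* $K$ if some $c\in\mathcal C$ satisfies $y_i\le K$ whenever $c_i>0$. Every sequence has budget $T$, and it has budget $\lceil L^*\rceil$ if $f$ is integer valued.

Let $V_K(f)$ be the minimax regret over finite sequences with budget $K$, and let $R_L(f)$ be the minimax regret over those with $L^*\le L$. Define

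$$w(f)=\mathbf E\max_{c\in\mathcal C}c\cdot G,\qquad W_K(f)=\mathbf E\max_{c\in\mathcal C}c\cdot Z-(K+1)f([n]),$$

where $G$ is a standard Gaussian vector and the $Z_i$ are independent gamma variables of shape $K+1$ and scale $1$. Our results are as follows.

1. For every $f$, regret $W_K(f)$ is attainable (Theorem 1). For every matroid and every $K$, we have the exact value $V_K(f)=W_K(f)$ (Theorem 6).
2. We have $V_K(f)=(1+o(1))\,w(f)\sqrt K$ as $K/\ln n\to\infty$, uniformly over all submodular $f$ (Theorem 3). The corresponding statement fails for every other polytope with constant coordinate sum (Theorem 5).
3. For every $f$, we have $R_L\le\sqrt{2LW_0}+W_0$, where $W_0\le f([n])\ln n$ (Theorem 2). For every matroid and every $L$, this is tight up to an absolute constant (Theorem 6).
4. One rule for ordering the components, which knows none of $f$, $T$, $K$ and $L$, is within $O(\sqrt{\ln n})$ of $R_L(f)$ for every $f$ and all large $L$ (Theorems 2 and 4). For some $f$, it improves the bound $\sqrt{LD_{ure}}$ by a factor of order $n^{1/4}$.

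All our algorithms take $O(n\log n+nEO)$ time per trial, counting arithmetic operations and draws of uniform or gamma variables at unit cost.

We now relate these results to earlier work. The closest is that of Abernethy, Warmuth and Yellin [2], who solve the budget game for experts by a random playout and identify its value with a coupon collector's expectation. This is the rank-one case of result 1. Our gamma variables come from their playout, written in continuous time by the classical Poisson embedding [12].

Next, Component Hedge [14] has matching lower bounds for several particular concept classes, and first-order upper bounds over matroids appear in [11]. Projections onto base polyhedra have been accelerated in [10, 15, 16]. For symmetric convex action and loss sets, a regularizer that is optimal up to a constant can be computed in time exponential in the dimension [9]. To our knowledge, neither the exact value for general matroids nor the leading constant for general $f$ was known.

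Finally, our algorithms are perturbed leaders in the sense of Kalai and Vempala [13]; see [3, 5] for later bounds on permutations and $k$-sets. As in [1], the potential is a smoothed support function. The signs of the derivatives of the multilinear extension [4] let us analyze this potential with no loss in the constant.

## 2 Preliminaries

Let $f:2^{[n]}\to\mathbb R$ be submodular with $f(\emptyset)=0$, and put $r=f([n])$. Writing $x(S)=\sum_{i\in S}x_i$, we have

$$B(f)=\{x\in\mathbb R^n: x(S)\le f(S)\text{ for all }S\subseteq[n],\ x([n])=r\}.$$

The minimum of $x_i$ on $B(f)$ is $r-f([n]\setminus\{i\})$. We call $f$ *normalized* if all these minima are $0$, and such an $f$ is monotone. In all theorems, $f$ is normalized and $B(f)$ is not a single point, so $r>0$ and $n\ge2$.

The *contraction* $f/S$ is the function $X\mapsto f(S\cup X)-f(S)$ on the ground set $[n]\setminus S$. Its total value is $r_S=r-f(S)$, and it is normalized if $f$ is. We write $H_n=\sum_{k\le n}1/k$ and $a_+=\max\{a,0\}$. The letter $\xi$ denotes a standard exponential variable, or a vector of independent ones.

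### 2.1 Examples

**Matroids.** If $f$ is a matroid rank function, the concepts are the bases. Normalization turns coloops into loops. Experts, $k$-sets, spanning trees and $k$-forests are of this type. For $k$-sets, the means of the exponential order statistics give $W_0=k(H_n-H_k)$.

**Permutahedron.** The normalized concepts are the permutations of $(0,\dots,n-1)$, and $\max_c c\cdot z=\sum_{i<j}\max\{z_i,z_j\}$. Hence $w=\binom n2/\sqrt\pi$ and $W_0=\binom n2/2$.

**Truncated permutahedron.** Let $m=n-k\ge2$. The normalized concepts permute $0,\dots,m-1$ and $k$ further copies of $m-1$. The polyhedron is the Minkowski sum of the $(n-j)$-set polyhedra for $1\le j<m$, so $W_0\le\binom m2$. Contracting $k$ elements gives the permutahedron of order $m$.

### 2.2 Extreme points and the multilinear extension

An ordering of $[n]$ determines the *greedy vertex* $c_i=f(P_i\cup\{i\})-f(P_i)$, where $P_i$ is the set of predecessors of $i$. Every vertex arises in this way [8]. By submodularity, enlarging $P_i$ cannot increase $c_i$.

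Let $c(z)$ be the greedy vertex for the decreasing order of $z$, with ties broken by index. It attains $\sigma_f(z)=\max_{x\in B(f)}x\cdot z$ [8]. Consequently,

$$\sigma_f(z)=\int_{-\infty}^\infty\big(f(\{i:z_i>s\})-r\,1[s<0]\big)ds,\qquad L^*=\int_0^\infty r_{\{i:\,y_i\le s\}}\,ds.\tag{1}$$

The multilinear extension $F(q)$ is the mean of $f$ on a random set that contains each $i$ independently with probability $q_i$. Submodularity gives $\partial_i\partial_jF\le0$, and monotonicity gives $\partial_iF\ge0$. In particular,

$$\psi_f(p)=F(p,\dots,p)-pr$$

is a concave polynomial on $[0,1]$ that vanishes at both ends.

### 2.3 Widths

For an integrable random variable $X$ with independent copies $X_1,\dots,X_n$, put

$$\omega_X(f)=\mathbf E\,\sigma_f(X_1-\mathbf EX,\dots,X_n-\mathbf EX).$$

The Gaussian, gamma and Bernoulli laws give $w(f)$, $W_K(f)$ and $\psi_f(p)$, respectively. By (1),

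$$\omega_X(f)=\int_{-\infty}^\infty\psi_f(\Pr[X>s])\,ds.\tag{2}$$

We often use Jensen's inequality in the following form: adding an independent centered vector to the argument cannot decrease $\mathbf E\sigma_f$.

**Lemma 1.**

(i) *$\omega_X(f/S)\le\omega_X(f)$ for all $S$.*

(ii) *$W_K\le D_{euc}\sqrt{n(K+1)}$ and $W_1\le2W_0$. If $f$ is monotone, then $W_0\le r(H_n-1)$ and $w\le r\sqrt{2\ln n}$.*

(iii) *Both $W_0=\omega_\xi$ and $\omega_{-\xi}$ are at most $\sqrt{2H_n}\,w$.*

*Proof.* (i) Orderings that begin with a fixed ordering of $S$ show that $B(f)$ contains a translate of $B(f/S)$.

(ii) The first two bounds follow from the Cauchy–Schwarz inequality and the subadditivity of $\sigma_f$. The others follow from $\sigma_f(z)\le r\max_iz_i$.

(iii) Both quantities are at most $\mathbf E\sigma_f(\xi-\xi')$, where $\xi'$ is an independent copy of $\xi$. The variables $\xi_i-\xi_i'$ and $\sqrt{2\xi_i}\,G_i$ have the same characteristic function $1/(1+t^2)$. Condition on $\xi$ in the latter representation and raise every variance to $2\max_i\xi_i$. This gives the bound $w\,\mathbf E\sqrt{2\max_i\xi_i}\le w\sqrt{2H_n}$. □

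Let $I(p)$ be the standard Gaussian density at its upper $p$-quantile. It is standard that $I(p)/p\sim\sqrt{2\ln(1/p)}$ as $p\to0$.

**Lemma 2.** *For every integer $K\ge0$ and every $p\in(0,1)$:*

(i) *$w\,(\sqrt K-\sqrt{2H_n})\le W_K\le w\sqrt K+W_0$.*

(ii) *$W_0\ge\psi_f(p)\ln(1/p)$ and $W_K\ge\psi_f(p)\,(\sqrt K\,I(p)/p-1)$.*

*Proof.* Since $\psi_f(q)=\int_0^1(\min\{p,q\}-pq)(-\psi_f''(p))\,dp$, equation (2) gives

$$\omega_X=\int_0^1J_X(p)(-\psi_f''(p))\,dp,\tag{3}$$

where, with $x(u)$ the upper $u$-quantile of $X$,

$$J_X(p)=\int\big(\min\{p,\Pr[X>s]\}-p\Pr[X>s]\big)ds=\int_0^p(x(u)-\mathbf EX)\,du.$$

For the Gaussian law, $J_X=I$ and $I''=-1/I$. For $\xi$ we get $E(p)=p\ln(1/p)$, and for $-\xi$ we get $E(1-p)$.

Let $J$ correspond to the gamma law of shape $K+1$, with density $\rho$. From $(s\rho)'=(K+1-s)\rho$ we obtain $J=x\rho(x)$ at $x=x(p)$. Also $J'=x-K-1$ and $J''=-1/\rho(x)$. Therefore

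$$-JJ''=K+1+J'.$$

We claim that

$$\sqrt K\,I(p)-E(1-p)\le J(p)\le\sqrt K\,I(p)+E(p).\tag{4}$$

All three functions vanish at $0$ and $1$. With $q=1-p$, the concavity of $I$ gives $-I/q\le I'\le I/p$.

Let $U$ be the right side of (4). Then

$$-UU''=(\sqrt KI+E)\Big(\frac{\sqrt K}I+\frac1p\Big)\ge K+\frac{\sqrt KI}p+\ln\frac1p\ge K+1+U'.$$

At a positive maximum of $J-U$ we would have $J>U>0$, $J'=U'$ and $-J''\ge-U''>0$. This gives $-JJ''>K+1+J'$, a contradiction.

Now let $U$ be the left side of (4). Then

$$-UU''=(\sqrt KI-E(q))\Big(\frac{\sqrt K}I-\frac1q\Big)\le K-\frac{\sqrt KI}q+\ln\frac1q\le K+1+U'.$$

At a positive maximum of $U-J$ we would have $U>J>0$, $U'=J'$ and $-U''\ge-J''>0$. This is again a contradiction, and (4) follows.

Part (i) follows from (3), (4) and Lemma 1(iii). For (ii), concavity gives $\psi_f(v)\ge\psi_f(p)(\min\{p,v\}-pv)/p$ for all $v\in[0,1]$. Thus $\omega_X\ge\psi_f(p)J_X(p)/p$ by (2). Now use (4) and $E(1-p)\le p$. □

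## 3 Algorithm

In this section, we describe the algorithm and prove the upper bounds.

### 3.1 Main structure

Each component passes through stages as its own loss grows, and stage $j$ lasts for $K_j+1$ units of loss. Components in earlier stages are preferred. Within a stage, the algorithm imagines that losses arrive by independent Poisson processes, and it prefers the components that would stay longest. Let $y^t=\sum_{s<t}\ell_s$.

---

**Algorithm 1** Greedy with gamma lifetimes

**Input:** integers $K_0,K_1,\ldots\ge0$.

1. Let $\tau_0=0$ and $\tau_{j+1}=\tau_j+K_j+1$.
2. **For** $t=1,\dots,T$:
   - (a) For each $i$, draw $U_i$ uniformly from $[0,1)$ and set $\hat y_i=\lfloor y_i^t+U_i\rfloor$. The *stage* of $i$ is the $j$ with $\tau_j\le\hat y_i<\tau_{j+1}$.
   - (b) For each $i$, in stage $j$, independently draw a gamma variable $Z_i$ of shape $\tau_{j+1}-\hat y_i$.
   - (c) Sort the components by increasing stage, and within a stage by decreasing $Z_i$.
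   - (d) Predict the greedy vertex of this ordering.

---

**Theorem 1.** *Algorithm 1 takes $O(n\log n+nEO)$ time per trial. On every loss sequence, its regret is at most*

$$\sum_{j\ge0}W_{K_j}(f/S_j),\qquad\text{where } S_j=\{i:y_i\le\tau_j-1\}.$$

*In particular, if $K_0=K$ and the sequence has budget $K$, the regret is at most $W_K(f)$.*

With $K=T$, Lemma 1(ii) shows that this implies the first bound of [17]. For the bounds in terms of $L^*$, define

$$D(u)=\max_{S\subseteq[n]}\big(w(f/S)-u\,r_S\big),\qquad \Lambda=\int_0^\infty D(u)\,du,\qquad \lambda=\max_{S:\,r_S>0}\frac{w(f/S)^2}{r_S}.$$

The function $D$ is nonincreasing, and $S=[n]$ shows that it is nonnegative. Lemma 4 below gives $\Lambda\le W_0$.

**Theorem 2.**

(i) *With $K_j=2^j-1$, the regret of Algorithm 1 is at most*

$$\min\big\{7w\sqrt{K+1},\ 11\sqrt{\Lambda L^*}\big\}+(3+\log_2H_n)W_0,$$

*where $K$ is any budget of the sequence.*

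(ii) *Let $L>0$ and $\eta=\ln(1+\sqrt{2W_0/L})$. If $L^*\le L$, then predicting $c_t=c(\xi-\eta y^t)$ gives regret at most $\sqrt{2LW_0}+W_0$.*

Table 1 combines these bounds with the lower bounds of Sections 4 and 5.

| problem | coefficient of $\sqrt{L^*}$ in [17, Table 1] | $R_L/\sqrt L$ for large $L$ (normalized $f$) |
|---|---|---|
| Spanning trees of a given graph | $O(\sqrt{n\ln n})$ | $\Theta(\sqrt{W_0})$ |
| $k$-forests of a given graph | $O(\sqrt{k\ln(n/k)})$ | $\Theta(\sqrt{W_0})$ |
| Permutahedron | $O(n\sqrt{\ln n})$ | $\Theta(n)$ |
| Truncated permutahedron | $O(\sqrt{(n^2-k^2)\ln n})$ | $\Theta(n-k)$ |

**Table 1.** First-order regret of the examples.

### 3.2 Potential

The next lemma charges the loss of a trial to the decrease of a potential.

**Lemma 3.** *Let $f$ be monotone and submodular. Let each of $Z$ and $Z'$ have independent integrable coordinates, with tails $Q_i(s)=\Pr[Z_i>s]$ and $Q_i'(s)=\Pr[Z'_i>s]$. Let $A\subseteq[n]$, and suppose that $Q_i=Q_i'$ for $i\notin A$. Suppose that, for $i\in A$, the variable $Z_i$ has a density $\rho_i$ and $Q_i-Q_i'\ge\beta_i\rho_i$ with $\beta_i\ge0$. Then*

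$$\sum_{i\in A}\beta_i\,\mathbf Ec_i(Z)\le\mathbf E\sigma_f(Z)-\mathbf E\sigma_f(Z').$$

*Equality holds if $A=\{i\}$ and $Q_i-Q_i'=\beta_i\rho_i$.*

*Proof.* By (1), the right side equals $\int(F(Q(s))-F(Q'(s)))\,ds$. We have $Q'\le Q$, and each $\partial_iF$ is nonnegative and nonincreasing in every coordinate. Hence

$$F(Q)-F(Q')\ge\sum_{i\in A}(Q_i-Q_i')\,\partial_iF(Q)\ge\sum_{i\in A}\beta_i\rho_i\,\partial_iF(Q).$$

For $i\in A$, ties with $Z_i$ have probability zero. Conditioning on $Z_i=s$ therefore gives $\mathbf Ec_i(Z)=\int\rho_i(s)\,\partial_iF(Q(s))\,ds$, which proves the inequality. The equality case holds because $F$ is affine in each coordinate. □

For $m\in\mathbb Z_{\ge0}^n$, let $Z(m)$ have independent gamma coordinates of shapes $m_i$, where shape $0$ means the constant $0$. Put

$$\Phi_f(m)=\mathbf E\sigma_f(Z(m)),\qquad x(m)=\mathbf Ec(Z(m)).$$

By Jensen's inequality, $\Phi_f(m)\ge\sigma_f(m)$. For $k\ge1$ and $s\ge0$, the tails of shapes $k$ and $k-1$ differ by $s^{k-1}e^{-s}/(k-1)!$. This is exactly the density of shape $k$. So Lemma 3 gives, for $A\subseteq\{i:m_i>0\}$,

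$$\sum_{i\in A}x_i(m)\le\Phi_f(m)-\Phi_f(m-\mathbf 1_A),\qquad\text{with equality if }|A|=1.\tag{5}$$

*Proof of Theorem 1.* A trial consists of $O(n)$ draws, one sort and $n$ evaluations of $f$, which gives the running time.

*Binary losses.* First assume that $\ell_t\in\{0,1\}^n$, so that step (a) does not change $y^t$. Fix $j$, and for $i\notin S_j$ put

$$m_i^t=\min\{K_j+1,\ (\tau_{j+1}-y_i^t)_+\}.$$

This number starts at $K_j+1$. It drops by one exactly when $i$ receives a loss while in stage $j$. Elements of $S_j$ never reach stage $j$.

Couple $Z(m^t)$ with the draws of the algorithm so that they agree on the elements in stage $j$, and let $i$ be such an element. Elements in later stages have $Z_k(m^t)=0$. Thus the predecessors of $i$ in the algorithm include $S_j$ and every $k\notin S_j$ with $Z_k(m^t)>Z_i$. By submodularity, $\mathbf Ec_{t,i}\le x_i(m^t)$, where $x$ is computed for $f/S_j$.

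Let $c^*$ be the greedy vertex for the increasing order of $y$, so that $c^*\cdot y=L^*$. Since $S_j$ is a prefix of this order, the restriction of $c^*$ to $[n]\setminus S_j$ lies in $B(f/S_j)$. By (5), the expected loss that the player incurs on elements in stage $j$ is at most

$$\Phi_{f/S_j}(m^1)-\Phi_{f/S_j}(m^{T+1})\le W_{K_j}(f/S_j)+\sum_{i\notin S_j}c_i^*\,(K_j+1-m_i^{T+1}).$$

The last sum is the loss that $c^*$ incurs on elements in stage $j$. Summing over $j$ proves the bound for binary losses.

*General losses.* Using the same $U$ in all trials does not change the expected loss. Given $U$, the player then runs Algorithm 1 on the binary losses

$$\hat\ell_{t,i}=\lfloor y_i^{t+1}+U_i\rfloor-\lfloor y_i^t+U_i\rfloor,$$

and $\mathbf E\hat\ell_t=\ell_t$.

Fix $t$ and $i$, and let $\alpha$ be the fractional part of $y_i^t$. The function $\mathbf E[c_{t,i}\mid U_i]$ takes one value $\chi_0$ for $U_i<1-\alpha$ and one value $\chi_1$ otherwise (put $\chi_1=\chi_0$ if $\alpha=0$). Raising $\hat y_i$ either lowers the shape of $Z_i$ or moves $i$ to a later stage, so $\chi_0\ge\chi_1$. Therefore

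$$\mathbf E[c_{t,i}\hat\ell_{t,i}]=\chi_1\ell_{t,i}+(\chi_0-\chi_1)\min\{\ell_{t,i},1-\alpha\}\ge\ell_{t,i}\big(\chi_1+(\chi_0-\chi_1)(1-\alpha)\big)=\ell_{t,i}\,\mathbf Ec_{t,i}.$$

So rounding does not decrease the expected loss of the player. The expected optimal loss of the rounded sequence is at most $L^*$. Its sets $\hat S_j$ contain $S_j$, because $\tau_j$ is an integer. The binary case and Lemma 1(i) now give the bound.

Finally, $S_0=\emptyset$. If the sequence has budget $K_0$, then $S_1$ contains the support of a concept, so $f(S_1)=r$. Hence $f/S_j$ is identically zero for all $j\ge1$. □

### 3.3 First-order bounds

*Proof of Theorem 2.* (i) Here $S_j=\{i:y_i\le2^j-2\}$. Write $w_j=w(f/S_j)$. The terms $j=0,1$ of Theorem 1 sum to at most $3W_0$. By Lemmas 1 and 2, each other term is at most

$$2^{j/2}w_j+\min\{W_0,\sqrt{2H_n}\,w_j\}.$$

At most $\log_2H_n$ indices $j\ge2$ satisfy $2^j<2H_n$. So the regret is at most

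$$(3+\log_2H_n)W_0+2\Sigma,\qquad\text{where }\Sigma=\sum_{j\ge2}2^{j/2}w_j.$$

We have $w_j\le w$, and $w_j=0$ when $2^j>K+1$. Since $(1-2^{-1/2})^{-1}<3.5$, this gives $\Sigma\le3.5\,w\sqrt{K+1}$.

Next, integrating (1) over the intervals $[2^{j-1}-2,\,2^j-2]$ gives $\sum_{j\ge2}2^jr_{S_j}\le2L^*$. For any $\mu>0$, the definition and the monotonicity of $D$ yield

$$\Sigma\le\sum_{j\ge2}\Big(\mu2^jr_{S_j}+2^{j/2}D(\mu2^{j/2})\Big)\le2\mu L^*+\frac{3.5\,\Lambda}\mu.$$

Taking the infimum over $\mu$ gives $2\Sigma\le4\sqrt{7\Lambda L^*}\le11\sqrt{\Lambda L^*}$.

(ii) Apply Lemma 3 to $Z=\xi-\eta y^t$ and $Z'=\xi-\eta y^{t+1}$. Its hypothesis holds with $\beta_i=1-e^{-\eta\ell_{t,i}}\ge(1-e^{-\eta})\ell_{t,i}$. Summing over $t$ and using Jensen's inequality, we get

$$(1-e^{-\eta})\,\mathbf E\sum_tc_t\cdot\ell_t\le\mathbf E\sigma_f(\xi)-\sigma_f(\mathbf 1-\eta y)=W_0+\eta L^*.$$

We finish with the tuning of [7]. Put $\varepsilon=e^\eta-1=\sqrt{2W_0/L}$. Since $\eta\le\sinh\eta$, the expected loss is at most $(1+\varepsilon/2)L^*+(1+1/\varepsilon)W_0$, which gives the claim. □

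**Lemma 4.** *$\Lambda\le W_0$ and $\Lambda=O(\lambda\ln n)$.*

*Proof.* Let $g$ be a standard Gaussian variable, $N(s)=\Pr[g>s]$ and $u(t)=\int_{-\infty}^t(1-N(s))\,ds$. The function $u$ increases from $0$ to $\infty$.

Monotonicity and Lemma 1(i) give $\psi_{f/S}(p)\le\min\{(1-p)r_S,\psi_f(p)\}$. Splitting the integral (2) at $t$, we obtain $D(u(t))\le\int_t^\infty\psi_f(N(s))\,ds$. Moreover,

$$u(s)=s+\mathbf E(g-s)_+\le\mathbf E[g\mid g>s]=-N'(s)/N(s).$$

By Fubini's theorem and (2),

$$\Lambda\le\int\psi_f(N(s))\,u(s)\,ds\le\int_0^1\frac{\psi_f(p)}p\,dp=W_0.$$

For the second claim, $w(f/S)\le\sqrt{\lambda r_S}$ gives $D(u)\le\lambda/(4u)$. Lemma 1 gives $D(u)\le w$, and also $D(u)=0$ for $u\ge\sqrt{2\ln n}$. Hence

$$\Lambda\le\frac{w^2}r+\frac\lambda4\ln\frac{r\sqrt{2\ln n}}w,$$

and $w^2/r\le\lambda$. Some vertex has a coordinate of at least $r/n$, and by normalization another vertex has $0$ in that coordinate. These two vertices show that $w\ge r/(n\sqrt{2\pi})$, which completes the proof. □

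## 4 Lower bounds for general submodular functions

In this section, we show that the leading constant in Theorem 1 is optimal for every $f$. All our adversaries draw a random sequence independently of the player's actions. The bounds therefore hold against fixed sequences.

### 4.1 The leading constant

**Theorem 3.** *For every $f$ and every integer $K\ge1$,*

$$w\big(\sqrt K-(8K\ln n)^{1/4}-4\sqrt{H_n}\big)\le V_K(f)\le w\big(\sqrt K+\sqrt{2H_n}\big).$$

*The lower bound uses only sequences with $y_i\le K$ for all $i$.*

*Proof.* The upper bound follows from Theorem 1 and Lemmas 1(iii) and 2(i).

For the lower bound, let each $\ell_t$ be a uniformly random unit vector, and stop when some $y_i$ reaches $K$. The number $T$ of trials is at most $nK$. Put $m^t=(K+1)\mathbf 1-y^t$ and $m=m^{T+1}$.

In each trial, the conditional expected loss of any player is $r/n$. By the equality in (5), the conditional expected decrease of $\Phi_f(m^t)$ is also $r/n$. Since $L^*=(K+1)r-\sigma_f(m)$, the regret of every player is exactly

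$$W_K-\mathbf E[\Phi_f(m)-\sigma_f(m)].\tag{6}$$

Let $M=K-\min_iy_i$, so that $\max_im_i=M+1$. For fixed $m$, subadditivity and Jensen's inequality give

$$0\le\Phi_f(m)-\sigma_f(m)\le\mathbf E\sigma_f(Z(m)-m)\le W_M\le w(\sqrt M+\sqrt{2H_n}).$$

It remains to bound $\mathbf EM$. The adversary does not depend on $f$. For experts its regret is $\mathbf ET/n-\mathbf E\min_iy_i$, and for $(n-1)$-sets it is $K-\mathbf ET/n$. These add up to $\mathbf EM$, and by (6) each is at most the corresponding $W_K$. Both classes have Gaussian width at most $\sqrt{2\ln n}$, and their values of $W_0$ are $H_n-1$ and $1-1/n$. By Lemma 2(i),

$$\mathbf EM\le2\sqrt{2K\ln n}+H_n,\qquad\text{so}\qquad \mathbf E\sqrt M\le(8K\ln n)^{1/4}+\sqrt{H_n}.$$

Insert this and the lower bound of Lemma 2(i) into (6), and use $2\sqrt2+1<4$. □

### 4.2 First-order regret

**Theorem 4.** *For every $f$,*

$$\sqrt\lambda\le\liminf_{L\to\infty}\frac{R_L}{\sqrt L}\le\limsup_{L\to\infty}\frac{R_L}{\sqrt L}\le11\sqrt\Lambda=O(\sqrt{\lambda\ln n}).$$

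*Proof.* The upper bounds are Theorem 2(i) and Lemma 4. For the lower bound, fix $S$ with $r_S>0$. Give no loss to $S$, and use the adversary of Theorem 3 for $f/S$ with $K=\lfloor L/r_S\rfloor$. Then $L^*\le Kr_S\le L$.

Moving $S$ to the front of the player's ordering does not increase any coordinate outside $S$. So we may assume that the player predicts vertices of $B(f/S)$ on these coordinates. The regret is then at least $(1-o(1))\,w(f/S)\sqrt{L/r_S}$. □

For example, let the concepts be the permutations of $(\sqrt n+1,1,\dots,1,0)$. Then $r=n+\sqrt n-1$ and $w=(\sqrt n+1)\,\mathbf E\max_iG_i$, so $w^2/r=\Theta(\ln n)$. Contracting one element gives the $(n-2)$-sets of $n-1$ elements, for which $\Lambda\le W_0\le1$. Thus the original class has $\Lambda\le w^2/(2r)+1$, and $R_L=\Theta(\sqrt{L\ln n})$ for large $L$.

In comparison, $D_{ure}=\max_c\sum_i(c_i\ln(c_i/x_i)-c_i+x_i)$, where $x\in B(f)$ is the initial point. This is convex and symmetric in $x$, so the uniform point is best. There it equals $(\sqrt n+1)\ln(\sqrt n+1)-r\ln(r/n)=\Theta(\sqrt n\ln n)$. The bound of [17] is therefore too large by a factor of order $n^{1/4}$.

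### 4.3 A characterization of base polyhedra

**Theorem 5.** *Let $P\subseteq\mathbb R^n$ be a polytope on which $\sum_ix_i$ is constant. Let $\sigma$ be its support function, and put $w(P)=\mathbf E\sigma(G)$. Let $\bar V_K(P)$ be the minimax regret over sequences with $y_i\le K$ for all $i$. Then $\bar V_K(P)/\sqrt K\to w(P)$ if and only if $P$ is a base polyhedron.*

*Proof.* The "if" part follows from Theorem 3 after a translation. For the converse we use Tomizawa's theorem [8, Section 17]: a polytope is a base polyhedron if and only if each of its edges is parallel to some $e_i-e_j$.

Suppose that $P$ has an edge $[v,v+d]$ of another direction. Since $\sum_id_i=0$, the vector $d$ has at least three nonzero entries. So $d_id_j>0$ for some $i\ne j$. Let $\tilde G$ be $G$ with its $j$-th coordinate replaced by $G_i$, and put

$$a(z)=\mathbf E\sigma(z+G),\qquad\tilde a(z)=\mathbf E\sigma(z+\tilde G).$$

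Choose $z_0$ whose maximizers over $P$ form the edge. By dominated convergence, as $s\to\infty$,

$$\tilde a(sz_0)-a(sz_0)\to\mathbf E(d\cdot\tilde G)_+-\mathbf E(d\cdot G)_+.$$

The limit is positive, because $d\cdot\tilde G$ has variance $\|d\|^2+2d_id_j$. By continuity, $\tilde a>a$ on some open ball $O$.

Let $p=1/K$ and $N=\lfloor K(K-K^{2/3})/2\rfloor$. The adversary plays two phases of $N$ trials with Bernoulli($p$) losses. For phase $k$, let $Y_k$ be $Np\mathbf 1$ minus the total loss vector of the phase, divided by $\sqrt{Np(1-p)}$. All losses are independent, except that coordinate $j$ copies coordinate $i$ in the second phase if $Y_1\in O$.

Given the past, every coordinate has mean $p$. Hence the regret of any player is $\sqrt{Np(1-p)}\,\mathbf E\sigma(Y_1+Y_2)$, and the first factor is asymptotic to $\sqrt{K/2}$. The second moments of $Y_1$ and $Y_2$ are bounded, and the boundary of $O$ is a null set. So the central limit theorem gives

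$$\mathbf E\sigma(Y_1+Y_2)\to\mathbf Ea(G)+\mathbf E\big[1[G\in O]\,(\tilde a-a)(G)\big]>\sqrt2\,w(P).$$

Each $y_k$ is binomial with mean at most $K-K^{2/3}$, so it exceeds $K$ with probability $e^{-\Omega(K^{1/3})}$. Replace every sequence with some $y_k>K$ by the zero sequence. Since there are $O(K^2)$ trials, this changes the expected regret by $o(1)$. Thus $\liminf_K\bar V_K(P)/\sqrt K>w(P)$. □

## 5 Minimax regret for matroids

In this section, we prove sharper results when $f$ is the rank function of a matroid $M$.

**Theorem 6.** *For every matroid:*

(i) *$V_K=W_K$ for every integer $K\ge0$. Thus Algorithm 1 with $K_0=K$ is minimax optimal.*

(ii) *$R_L=\Theta(\sqrt{LW_0}+W_0)$ for every $L\ge0$, with absolute constants.*

(iii) *$R_L=(1+o(1))\sqrt{2LW_0}$ along any sequence of matroids and values $L$ with $W_0/r\to\infty$ and $L/W_0\to\infty$.*

The proof rests on two lemmas. The first gives an adversary that plays on several minors in turn.

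**Lemma 5.** *Let $\emptyset=E_0\subseteq\dots\subseteq E_q=[n]$. Let $M_j=(M|E_j)/E_{j-1}$ have rank $r_j$, and let $k_1,\dots,k_q\ge0$ be integers. There is a random loss sequence on which every player has regret at least $\sum_jW_{k_j}(M_j)$. In every outcome, $M$ has a base with $r_j$ elements in each $M_j$, and those elements have cumulative loss at most $k_j$.*

*Proof.* The adversary plays phases $j=q,q-1,\dots,1$. An element of $M_j$ *dies* when it receives its $(k_j+1)$-st loss. Dead elements receive loss $1$ in all later trials.

In phase $j$, let $m_i=(k_j+1-y_i^t)_+$ for the elements $i$ of $M_j$, and let $A$ be the set of its living elements. Let $C$ be the set of coloops of $M_j|A$. While $A\ne C$, the adversary gives loss $1$ to one uniformly random element of $A\setminus C$, and loss $0$ to all other living elements of $M$. Only non-coloops die, so $A$ always spans $M_j$. After a bounded number of trials, the phase ends with $A$ equal to a base $A_j$ of $M_j$.

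Consider the player's base in a trial of phase $j$. It has at most $\sum_{k<j}r_k$ elements in $E_{j-1}$, at most $\sum_{k>j}r_k$ in $\bigcup_{k>j}A_k$, and at most $|C|$ in $C$. So at least $r_j-|C|$ of its elements are dead or in $A\setminus C$. Its conditional expected loss is therefore at least

$$\frac{r_j-|C|}{|A\setminus C|}.$$

The greedy base of $M_j$ for $Z(m)$ lies in $A$ and contains $C$. By the equality in (5), the displayed fraction is thus exactly the conditional expected decrease of $\Phi_{M_j}(m)$.

At the start of the phase, $\Phi_{M_j}(m)=W_{k_j}(M_j)+(k_j+1)r_j$. At its end,

$$\Phi_{M_j}(m)=\sum_{i\in A_j}m_i=(k_j+1)r_j-y(A_j),$$

since $A_j$ receives no further loss. So the expected loss of the player in phase $j$ is at least $W_{k_j}(M_j)+\mathbf E\,y(A_j)$. The union of the $A_j$ is a base of $M$, and summing over $j$ proves the lemma. □

Call a matroid of rank $\rho$ *$d$-uniform* if it has $d\rho$ elements and $|X|\le d\cdot\operatorname{rank}(X)$ for every subset $X$.

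**Lemma 6.** *A $d$-uniform matroid of rank $\rho$ satisfies $\psi(p)\ge\rho\,(1-p-(1-p)^d)$. If $d\ge2$, then*

$$W_0\ge\frac\rho8\ln d\qquad\text{and}\qquad W_K\ge\frac\rho8\big(c_0\sqrt{K\ln d}-1\big)$$

*for an absolute constant $c_0>0$.*

*Proof.* We use a differential inequality of the kind in [4]. Let $X$ contain each element independently with probability $p$, and put $\varphi(p)=\mathbf E\operatorname{rank}(X)$. The expected number of elements outside the span of $X$ is $(1-p)\varphi'(p)$. The span has at most $d\cdot\operatorname{rank}(X)$ elements, so $(1-p)\varphi'\ge d(\rho-\varphi)$. Integration gives $\rho-\varphi(p)\le\rho(1-p)^d$, which is the first claim.

For $d\ge2$, it follows that $\psi(1/d)\ge\rho(1/2-1/e)\ge\rho/8$. Now apply Lemma 2(ii) with $p=1/d$, using $I(p)/p\ge c_0\sqrt{\ln(1/p)}$ on $(0,1/2]$. □

*Proof of Theorem 6.* (i) Combine Theorem 1 with Lemma 5 for $q=1$. In particular, $R_0=V_0=W_0$.

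(ii) The upper bound is Theorem 2(ii), or part (i) if $L=0$. For the lower bound we may delete all loops. We use the principal partition of $M$ (see [8]). It is a chain as in Lemma 5 in which each $M_j$ is $d_j$-uniform and $d_1>\dots>d_q\ge1$. One obtains it by repeatedly contracting the largest set that maximizes the ratio of size to rank.

Put $h=\sum_jr_j\ln d_j$, and let $a_i=\ln d_j$ for $i$ in $M_j$. The greedy algorithm gives $\sigma_f(a)=h$. Since the concepts are $0/1$ vectors,

$$W_0+r=\mathbf E\sigma_f(\xi)\le\sigma_f(a)+\sum_i\mathbf E(\xi_i-a_i)_+=h+r.$$

Thus $W_0\le h$.

Next we refine the chain at every minor with $d_j<2$. By Edmonds' covering theorem [6], a matroid with $|X|\le2\operatorname{rank}(X)$ for all $X$ is the union of two bases. Take two such bases of $M_j$, and let $X_j$ be their intersection. Then $M_j/X_j$ is the disjoint union of two bases. It is therefore $2$-uniform, and its rank is $r_j(d_j-1)\ge r_j\ln d_j$. Insert $E_{j-1}\cup X_j$ into the chain.

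Call these contractions and the unrefined minors *dense*. Let $h'$ be the sum of $\rho\ln d$ over the dense minors, where $\rho$ and $d\ge2$ denote rank and density. Then $h'\ge h\ln2$. Lemmas 5 and 6 with all budgets zero give $W_0=R_0\ge h'/8$. Altogether,

$$W_0\le h\le h'/\ln2\le12\,W_0.\tag{7}$$

Let $\kappa=L/h'$. In Lemma 5, give each dense minor the budget $\lfloor\kappa\ln d\rfloor$ and every other minor the budget $0$. Then $L^*\le L$. If $\kappa$ exceeds a suitable absolute constant, Lemma 6 shows that each dense minor contributes $\Omega(\sqrt\kappa\,\rho\ln d)$. So

$$R_L=\Omega(\sqrt\kappa\,h')=\Omega(\sqrt{LW_0}).$$

Otherwise $\sqrt{LW_0}=O(W_0)$ by (7). In both cases $R_L\ge R_0=W_0$, and (ii) follows.

(iii) The upper bound is again Theorem 2(ii). Fix $\delta\in(0,1)$. By Lemma 6, there is $d_*\ge2$ such that, for $d\ge d_*$ and $p=(\ln d)/d$, every $d$-uniform matroid of rank $\rho$ satisfies

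$$\psi(p)\ge(1-\delta)\rho\qquad\text{and}\qquad I(p)/p\ge(1-\delta)\sqrt{2\ln d}.$$

Use the principal partition and put $\kappa=L/h$, which tends to infinity by (7). Take $k_j=\lfloor\kappa\ln d_j\rfloor$, so that $L^*\le L$. Keeping only the minors with $d_j\ge d_*$, Lemmas 5 and 2(ii) give

$$R_L\ge(1-\delta)^2(1-o(1))\sqrt{2\kappa}\,(h-r\ln d_*).$$

Since $h\ge W_0$ and $r=o(h)$, this is at least $(1-\delta)^2(1-o(1))\sqrt{2LW_0}$. Let $\delta\to0$. □

After loops are deleted, the point $x_i=e^{-a_i}$ lies in $B(f)$ and has $D_{ure}=h$. By (7) and Theorem 6(ii), the entropic algorithm of [17], started at this point, is therefore optimal up to a constant on every matroid. This answers the lower bound question of [17] for matroids.

## 6 Conclusion

One sort and one greedy pass per trial attain the exact minimax regret of the budget game on every matroid, and the optimal leading constant on every base polyhedron.

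Two gaps remain. First, for general $f$, the bounds on $R_L$ in Theorem 4 are asymptotic in $L$ and differ by a factor $O(\sqrt{\ln n})$; we have also not shown that $\Lambda=O(D_{ure})$ for every $f$. Second, for a fixed horizon $T$, Theorem 1 gives regret $(1+o(1))w\sqrt T$, while independent fair coins force $(1/2-o(1))w\sqrt T$ by the central limit theorem. We do not determine the constant between these two values.
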